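# Logarithmic Tracing and Equilibrium Selection beyond Pure Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which Nash equilibrium is reached when the equilibria of a logarithmically regularized game are followed from the uniform profile. To each strict equilibrium of an arbitrary finite game we attach an index $R$, and we prove that the equilibrium is selected if $R<1$. The condition is also necessary when each player's equilibrium action is a worst reply once some opponent has deviated. This class contains an open set of games and all pure coordination games, where the criterion reduces to that of Dong and Zhang (2026). For pure coordination games, we also determine the limit set under ties. We further show that the Dong–Zhang index governs logit selection in these games whenever its logarithmic margin exceeds $5\varepsilon^{3/2}$, where $e^{\varepsilon}$ is the largest ratio between two coordination payoffs of one player. The exponent $3/2$ is optimal.

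**Keywords:** equilibrium selection; logarithmic game; logit equilibrium; coordination games.

## 1. Introduction

When a game has several strict equilibria, the usual refinements cannot choose among them. Homotopy methods make a choice by deforming a game with one equilibrium into the game of interest. Examples are the tracing procedure (Harsanyi, 1975; Harsanyi and Selten, 1988), the logit path (McKelvey and Palfrey, 1995; Turocy, 2005), and the logarithmic game (Harsanyi, 1973). Their outcomes are hard to read from the payoffs. In $2\times2$ coordination games, the logarithmic game selects the larger sum of square-root payoffs (Zhang and Hofbauer, 2016), and logit selection has also been studied by Friedman and Mauersberger (2022). For larger games, Zhang (2016) gives a sufficient condition, majority dominance, which amounts to Pareto dominance in pure coordination games.

The closest result is due to Dong and Zhang (2026). For pure coordination games with any number of players and actions, they define an index $M_j$ for each action and prove that the logarithmic game selects its unique minimizer. They leave three cases open: nonzero payoffs under miscoordination, ties, and other response functions such as logit.

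Our main theorem removes the restriction to pure coordination. It gives a sufficient condition, $R<1$, for the selection of a strict equilibrium in any finite game. The condition is also necessary for *unanimity equilibria*, in which each equilibrium action is a worst reply as soon as some opponent deviates. With two players, it becomes a square-root rule for payoff matrices.

Two further theorems concern pure coordination games. If $q$ actions share the smallest index, the limit set consists of exactly $2^q-1$ equilibria. For a class of regularizations ranging from the logarithm to entropy, every action used in the limit maximizes a weighted Nash product and minimizes $\log M_j$ up to an explicit error. The error bound does not depend on the numbers of players and actions, and its order is sharp for logit.

Section 2 sets out the model and the known facts that we use. Section 3 states and proves the results. Section 4 discusses their reach and what remains open.

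## 2. Model

Consider a game with $n\ge2$ players, each with a finite set of at least two actions. Player $i$ receives $u_i(s)\in\mathbb R$ at the pure profile $s$. Let $x_{ij}$ be the probability that $i$ plays $j$, and let $v_{ij}=u_i(j,x_{-i})$. For $\lambda\ge0$, player $i$ maximizes

$$\lambda u_i(x)+\sum_j\log x_{ij}. \tag{1}$$

Best responses are unique, interior, and continuous in $(\lambda,x)$. A profile is an equilibrium if and only if it is interior and

$$\frac1{x_{il}}-\frac1{x_{ij}}=\lambda(v_{ij}-v_{il})\quad\text{for all }i,j,l. \tag{2}$$

Let $E$ be the closed set of equilibrium pairs $(\lambda,x)$. At $\lambda=0$ the only equilibrium is the uniform profile, and $C_0$ denotes the connected component of $E$ through this point. Following Dong and Zhang (2026), let $L(C_0)$ be the set of limits of $x$ along sequences in $C_0$ with $\lambda\to\infty$. A profile is *selected* if it is the only element of $L(C_0)$.

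We use the theorem of Browder (1960): if $X$ is a nonempty compact convex subset of a Euclidean space and $G:[0,\Lambda]\times X\to X$ is continuous, then $\{(\lambda,x):G(\lambda,x)=x\}$ has a connected component projecting onto $[0,\Lambda]$. Applied to the best-response map, it shows that $\lambda$ is unbounded on $C_0$. In particular, $L(C_0)\ne\emptyset$.

In a *pure coordination game*, all players have actions $1,\dots,m$, and player $i$ earns $a_{ij}>0$ if everyone plays $j$ and zero otherwise. Put

$$P_j(x)=\prod_i x_{ij},\qquad U_j=\lambda P_j(x),\qquad f_j(t)=\frac{t}{\prod_i(1+a_{ij}t)},\qquad M_j=\max_{t>0}f_j(t).$$

Dong and Zhang (2026, proof of Theorem 1) establish two facts about these games. First, $f_j$ increases strictly from zero up to a point $\tau_j$ and then decreases strictly to zero, where $\sum_i a_{ij}\tau_j/(1+a_{ij}\tau_j)=1$. Second, $(\lambda,x)\mapsto U$ is a homeomorphism from $E\cap\{\lambda>0\}$ onto the positive solutions of

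$$f_1(U_1)=\dots=f_m(U_m),\qquad\text{and}\qquad x_{ij}=\frac{1+a_{ij}U_j}{\sum_l(1+a_{il}U_l)}. \tag{3}$$

## 3. Results

Fix a strict Nash equilibrium $\mathbf k$ of an arbitrary finite game. Label the actions so that $\mathbf k=(k,\dots,k)$, and write $P_k(x)=\prod_i x_{ik}$. For a pure profile $s$, define the set of deviators and the gain of player $i$ by

$$D(s)=\{i:s_i\ne k\},\qquad g_i(s)=u_i(s)-u_i(k,s_{-i}).$$

For $j\ne k$, the loss from deviating alone is $d_{ij}=-g_i(j,\mathbf k_{-i})>0$. Call $s$ a *joint deviation* if $|D(s)|\ge2$, and let $J_{ij}$ be the set of joint deviations with $s_i=j$.

We call $\mathbf k$ a *unanimity equilibrium* if $g_i(s)\ge0$ for every player $i$ and every joint deviation $s$. These gains are otherwise arbitrary, so games with a unanimity equilibrium contain a nonempty open set in every payoff space. Examples include the coordinated outcomes of pure coordination games, both strict equilibria of a $2\times2$ coordination game, and the cooperative outcome of a stag hunt that needs all players.

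For $t\ge0$ and a positive vector $y=(y_{ij})_{j\ne k}$, define

$$F_{ij}(t,y)=t\sum_{s\in J_{ij}}g_i(s)\prod_{h\in D(s)}\frac{y_{hs_h}}{1+d_{hs_h}t}. \tag{4}$$

Define $F^+$ in the same way with $g_i^+=\max\{g_i,0\}$ in place of $g_i$. Since $|D(s)|\ge2$, both maps extend continuously by zero to $t=\infty$. The index of $\mathbf k$ is

$$R=\max_{t\in[0,\infty]}r(t),\qquad r(t)=\inf_{y>\mathbf 1}\ \max_{i,\,j\ne k}\frac{F^+_{ij}(t,y)}{y_{ij}-1}, \tag{5}$$

where vector inequalities hold in every coordinate. The maximum exists because $r$, as an infimum of continuous functions, is upper semicontinuous. Note that $r(0)=r(\infty)=0$.

**Theorem 1.** Let $\mathbf k$ be a strict Nash equilibrium of a finite game.

(a) If $R<1$, then $L(C_0)=\{\mathbf k\}$.

(b) If $\mathbf k$ is a unanimity equilibrium, then $L(C_0)=\{\mathbf k\}$ if and only if $R<1$. If in addition $R>1$, then $P_k(x^*)=0$ for every $x^*\in L(C_0)$.

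**Proof outline:** We measure each probability relative to that of action $k$ and replace $\lambda$ by $t=\lambda P_k$, the variable used by Dong and Zhang (2026). The equilibrium conditions become $y=\mathbf 1+F(t,y)$. If $R<1$, a continuous family of strict supersolutions confines $C_0$. If $R>1$ at a unanimity equilibrium, some value of $t$ admits no solution, and $C_0$ cannot pass it. The case $R=1$ follows by perturbing the game.

**Proof:** We first change coordinates. For $\lambda\ge0$ and interior $x$, put

$$t=\lambda P_k(x),\qquad p_{ij}=\frac{x_{ij}}{x_{ik}},\qquad y_{ij}=(1+d_{ij}t)p_{ij}\quad(j\ne k).$$

The map $(\lambda,x)\mapsto(t,y)$ is a homeomorphism onto $\{t\ge0,\ y>0\}$. Its inverse is given by

$$p_{ij}=\frac{y_{ij}}{1+d_{ij}t},\qquad x_{ik}=\frac1{1+\sum_{j\ne k}p_{ij}},\qquad \lambda=t\prod_i\Big(1+\sum_{j\ne k}p_{ij}\Big). \tag{6}$$

It suffices to impose (2) with $l=k$. Multiplying that equation by $x_{ij}$ gives

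$$p_{ij}-1=\lambda\sum_{s:\,s_i=j}g_i(s)\prod_hx_{hs_h}=t\sum_{s:\,s_i=j}g_i(s)\prod_{h\in D(s)}p_{hs_h}.$$

The unilateral deviation contributes $-td_{ij}p_{ij}$, and the joint deviations contribute $F_{ij}(t,y)$. We may therefore identify $E$ with the positive solutions of

$$y=\mathbf 1+F(t,y),\qquad t\ge0, \tag{7}$$

and the uniform equilibrium with $(0,\mathbf 1)$.

Suppose now that $R<1$. For every $t\in[0,\infty]$ there is a vector $z>\mathbf 1$ with

$$\frac{1+F^+_{ij}(t,z)}{z_{ij}}<1\quad\text{for all } i \text{ and } j\ne k, \tag{8}$$

and the same vector works in a neighborhood of $t$. Cover $[0,\infty]$ by finitely many such neighborhoods, with vectors $z^1,\dots,z^N$. Take a subordinate partition of unity $\chi_1,\dots,\chi_N$, and set $\log z(t)=\sum_a\chi_a(t)\log z^a$.

The left side of (8) is a nonnegative combination of exponentials of linear functions of $\log z$. It is thus convex in $\log z$, as in geometric programming (Duffin et al., 1967). Hence the bounded continuous function $z(t)$ satisfies (8) for every $t$.

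If $(t,y)\in E$ and $y\le z(t)$, the monotonicity of $F^+$ in $y$ gives

$$y=\mathbf 1+F(t,y)\le\mathbf 1+F^+(t,z(t))<z(t).$$

The set $E\cap\{y\le z(t)\}$ is therefore both closed and open in $E$. It contains $(0,\mathbf 1)$, so it contains $C_0$, and $y$ is bounded on $C_0$. By (6), $\lambda\to\infty$ on $C_0$ then forces $t\to\infty$ and $p_{ij}\to0$. This proves (a).

For (b), we have $F=F^+$. We claim that $r(t)\le1$ whenever (7) has a positive solution $y$ at $t>0$. In each coordinate, either $y_{ij}>1$ and the ratio in (5) equals one, or $y_{ij}=1$ and $F_{ij}(t,\cdot)$ vanishes identically. Raise the coordinates of the second kind to $1+\eta$. Their ratios are then zero, and the other ratios tend to one as $\eta\downarrow0$. This proves the claim.

If $R>1$, choose $t_0$ with $r(t_0)>1$. No point of $E$ has $t=t_0$, so connectedness gives

$$\lambda P_k(x)=t<t_0\quad\text{on }C_0. \tag{9}$$

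Thus $P_k=0$ on $L(C_0)$.

Finally, let $R=r(t_0)=1$, and suppose for a contradiction that $L(C_0)=\{\mathbf k\}$. Put $C_1=C_0\cap\{t\le t_0\}$. If $\lambda$ were unbounded on $C_1$, there would be a limit with $P_k=0$. So $\lambda$ is bounded on $C_1$, and $C_1$ is compact.

The set $E$ is semialgebraic and hence has finitely many connected components (Bochnak et al., 1998, Section 2.4). It follows that $E\setminus C_0$ is closed. We can therefore choose a relatively open neighborhood $V$ of $C_1$ in $\{0\le t\le t_0,\ y>0\}$ whose closure is compact and disjoint from $E\setminus C_0$. Its relative boundary $\partial V$ is compact and contains no solution of (7). For $\theta>1$ close to one, $\partial V$ also contains no solution of

$$y=\mathbf 1+\theta F(t,y).$$

This is system (7) for the game that pays $\theta g_i(s)$ at joint deviations and $g_i(s)$ elsewhere. In that game, $\mathbf k$ is a unanimity equilibrium with the same losses $d_{ij}$, and $r(t_0)=\theta>1$. By (9), its component through $(0,\mathbf 1)$ lies in $\{t<t_0\}$. This component meets $V$ and misses $\partial V$, so it lies in $V$. By (6), $\lambda$ is bounded on it, contradicting Browder's theorem. □

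Theorem 1 contains the theorem of Dong and Zhang (2026), together with its converse.

**Corollary 1.** In a pure coordination game, $R=M_k/\min_{j\ne k}M_j$. Hence coordination on $k$ is selected if and only if $M_k<M_j$ for all $j\ne k$.

**Proof:** Here $d_{ij}=a_{ik}$ and $F_{ij}(t,y)=a_{ij}f_k(t)\prod_hy_{hj}$, so the variables of different actions separate. For fixed $j$, put $\theta=\min_i(y_{ij}-1)/a_{ij}$. Then

$$\max_i\frac{a_{ij}\prod_hy_{hj}}{y_{ij}-1}=\frac{\prod_hy_{hj}}{\theta}\ge\frac1{f_j(\theta)},$$

with equality when $y_{ij}=1+a_{ij}\theta$ for all $i$. Thus $r(t)=f_k(t)/\min_{j\ne k}M_j$. □

With two players, the variable $t$ can be eliminated in every game. Define matrices $A_{jl}=g_1^+(j,l)$ and $B_{jl}=g_2^+(j,l)$ for $j,l\ne k$.

**Corollary 2.** For a strict equilibrium of a two-player game,

$$\sqrt R=\max_{\alpha,\beta}\ \frac{\sum_j\sqrt{\alpha_j(B\beta)_j}+\sum_l\sqrt{\beta_l(A^{\top}\alpha)_l}}{\sqrt{\sum_j\alpha_jd_{1j}+\sum_l\beta_ld_{2l}}}, \tag{10}$$

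where $\alpha,\beta\ge0$ and $\sum_j\alpha_j+\sum_l\beta_l=1$. In particular, let $d_i=\min_jd_{ij}$, let $b_1$ be the largest row sum of $A$, and let $b_2$ be the largest column sum of $B$. Then $\mathbf k$ is selected whenever

$$\sqrt{d_1}+\sqrt{d_2}>\sqrt{b_1}+\sqrt{b_2}.$$

**Proof:** Write the fraction in (10) as $N/\sqrt Q$, and fix $t\in(0,\infty)$. Substitute $y_{1j}=(1+d_{1j}t)p_j$ and $y_{2l}=(1+d_{2l}t)q_l$. Then $r(t)<1$ if and only if some $p,q>0$ make all the convex functions

$$\frac1{p_j}+t(Aq)_j-1-td_{1j},\qquad \frac1{q_l}+t(B^{\top}p)_l-1-td_{2l}$$

negative. Finitely many real convex functions on a convex set cannot all be negative at one point if and only if some convex combination of them is everywhere nonnegative (Rockafellar, 1970, Theorem 21.1). With weights $(\alpha,\beta)$, the infimum of the combination over $p,q>0$ is $2N\sqrt t-1-Qt$. This is nonnegative for some $t>0$ exactly when $N^2\ge Q$. Hence $R\ge1$ if and only if $\max N^2/Q\ge1$. Both quantities are positively homogeneous of degree one in $(A,B)$, so they are equal.

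Let $w=\sum_j\alpha_j$. The Cauchy–Schwarz inequality gives

$$N\le\sqrt{w(1-w)}\,(\sqrt{b_1}+\sqrt{b_2}),\qquad \sqrt Q\ge\sqrt{w(1-w)}\,(\sqrt{d_1}+\sqrt{d_2}).$$

The last assertion now follows from Theorem 1(a). □

For example, let $\gamma\in\mathbb R$ measure the compatibility of actions 2 and 3 in the game

$$\begin{pmatrix}9,4&0,0&0,0\\0,0&1,9&\gamma,9\gamma\\0,0&\gamma,9\gamma&1,9\end{pmatrix}.$$

For $k=1$, both Cauchy–Schwarz bounds are attained at $\alpha_j=1/5$ and $\beta_l=3/10$, so $R=\frac{16}{25}(1+\gamma^+)$. The equilibrium is a unanimity equilibrium when $\gamma\ge0$. Thus action 1 is selected if and only if $\gamma<9/16$, although it has the largest square-root sum on the diagonal for every $\gamma$.

The remaining results concern pure coordination games. We first settle ties. For a nonempty set $S$ of actions, let $x^S$ be the profile in which $x^S_{ij}$ is zero for $j\notin S$ and proportional to $a_{ij}(\prod_ha_{hj})^{-1/(n-1)}$ for $j\in S$.

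**Theorem 2.** In a pure coordination game, let $K$ be the set of actions minimizing $M_j$. Then

$$L(C_0)=\{x^S:\emptyset\ne S\subseteq K\}.$$

**Proof:** Let $M=\min_jM_j$. For $\theta\in(0,M]$, let $t_j^-(\theta)\le\tau_j\le t_j^+(\theta)$ be the roots of $f_j=\theta$. For $S\subseteq K$, define an arc $\Gamma_S\subset E$ by $U_j=t_j^+(\theta)$ for $j\in S$ and $U_j=t_j^-(\theta)$ otherwise. All these arcs meet at $\theta=M$, and $\Gamma_\emptyset$ tends to the uniform equilibrium at $\lambda=0$ as $\theta\to0$. So they all lie in $C_0$.

For $j\notin K$, (3) excludes $U_j=\tau_j$, and hence $U_j<\tau_j$ on $C_0$. The arcs therefore exhaust $C_0\cap\{\lambda>0\}$.

On $\Gamma_S$, we have $\lambda\to\infty$ exactly when $S\ne\emptyset$ and $\theta\to0$. In that limit, $t_j^-\to0$ and $t_j^+\sim(\theta\prod_ha_{hj})^{-1/(n-1)}$. By (3), $x\to x^S$. □

We next replace $\log x_{ij}$ in (1) by $\phi(x_{ij})$, where $\phi$ is twice continuously differentiable on $(0,1]$ and is extended to zero by its limit. Put $c(x)=-x^2\phi''(x)$. We call $\phi$ *admissible* if $c$ is positive and nondecreasing and $c(x)/x$ is nonincreasing. The logarithm has $c=1$. Entropy, $\phi(x)=-x\log x$, has $c(x)=x$ and generates logit equilibria. The Tsallis regularizations with $c(x)=x^q$, $0<q<1$, lie between them.

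Admissibility gives $-\phi''(x)\ge c(1)/x$, so $\phi'(0+)=\infty$. Best responses are again unique, interior, and continuous. We define $C_0$ and the nonempty set $L(C_0)$ as before. The equilibrium conditions are

$$\phi'(x_{ij})-\phi'(x_{il})=\lambda(v_{il}-v_{ij}). \tag{11}$$

Let $\varepsilon=\max_{i,j,l}\log(a_{il}/a_{ij})$. This quantity does not restrict differences in payoff scale between players.

**Theorem 3.** Consider a pure coordination game with an admissible regularization. Suppose some player uses action $j$ with positive probability in some element of $L(C_0)$. Then:

(a) action $j$ maximizes $\prod_ia_{il}^{\omega_i}$ over $l$ for some positive weights $\omega_i$;

(b) $\log(M_j/M_k)\le5\varepsilon^{3/2}$ for every action $k$.

Consequently, coordination on $k$ is selected if $\log(M_j/M_k)>5\varepsilon^{3/2}$ for all $j\ne k$.

**Proof outline:** An action can survive in the limit only if it passes through a critical point on $C_0$, the analogue of the peak of $f_j$. There, a tangent inequality yields the weights in (a). These weights differ by $O(\sqrt\varepsilon)$ from those of the logarithmic game, which gives (b).

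**Proof:** At an equilibrium with $\lambda>0$, compare any action $l$ with a reference action $j$ by writing

$$\xi_{il}=\log\frac{x_{il}}{x_{ij}},\qquad \rho_{il}=\frac{v_{il}}{v_{ij}},\qquad \Delta_{il}=\log\frac{a_{il}}{a_{ij}},\qquad \delta_l=\log\frac{U_l}{U_j}=\sum_i\xi_{il}.$$

We have $\lambda x_{il}v_{il}=a_{il}U_l$, and (11) shows that $\xi_{il}$ and $\log\rho_{il}$ have the same sign. Hence

$$\xi_{il}+\log\rho_{il}=\delta_l+\Delta_{il},\qquad \xi_{il}\le(\delta_l+\Delta_{il})^+. \tag{12}$$

We first locate a critical point. Define

$$\pi_i=\frac{a_{ij}U_j}{c(x_{ij})},\qquad \omega_i=\frac{\pi_i}{1+\pi_i},\qquad \Omega_j=\sum_i\omega_i,$$

and call $j$ *critical* at an equilibrium where $\Omega_j=1$.

Take a sequence in $C_0$ with $\lambda\to\infty$ and $x_{ij}$ bounded away from zero for some $i$. Pass to a subsequence on which one action $l$ maximizes $U_l$. Applying (12) with reference action $l$ gives $x_{hl}\ge e^{-\varepsilon}/m$ for every player $h$, so $\lambda v_{il}\to\infty$. The left side of (11) stays bounded, so $\lambda v_{ij}\to\infty$ and $U_j\to\infty$. Since $c\le c(1)$, we get $\Omega_j\to n$. As $\Omega_j=0$ at $\lambda=0$, action $j$ is critical at some point of $C_0$. We work at such a point from now on.

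The function $\xi\mapsto-\phi'(e^\xi)$ is concave, since its derivative is $c(x)/x$ at $x=e^\xi$. Its tangent inequality and (11) give

$$\xi_{il}\ge\pi_i(\rho_{il}-1). \tag{13}$$

Equivalently, $(1-\omega_i)\xi_{il}\ge\omega_i(\rho_{il}-1)$. Put $\Phi(\rho)=\rho-1-\log\rho\ge0$. Using (12) and $\sum_i\omega_i=1$, we obtain

$$-\sum_i\omega_i\Delta_{il}=\sum_i\big[(1-\omega_i)\xi_{il}-\omega_i\log\rho_{il}\big]\ge\sum_i\omega_i\Phi(\rho_{il})\ge0. \tag{14}$$

This proves (a).

For (b), fix $k$ and let $\nu_i=a_{ik}\tau_k/(1+a_{ik}\tau_k)$, so that $\sum_i\nu_i=1$. The weighted inequality of arithmetic and geometric means gives

$$1+a_{ij}t\ge(1+a_{ik}\tau_k)\Big(\frac{a_{ij}t}{a_{ik}\tau_k}\Big)^{\nu_i}.$$

Multiplying over $i$ yields

$$\log(M_j/M_k)\le\sum_i\nu_i\Delta_{ik}\le\varepsilon. \tag{15}$$

This proves (b) for $\varepsilon\ge1/25$. For $\varepsilon<1/25$, we shall show that

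$$T:=\sum_i(\nu_i-\omega_i)^+=\sum_i(\omega_i-\nu_i)^+\le\tfrac52\sqrt\varepsilon. \tag{16}$$

Then (14) and (15) give $\log(M_j/M_k)\le\sum_i(\nu_i-\omega_i)\Delta_{ik}\le2\varepsilon T\le5\varepsilon^{3/2}$.

We need three estimates. Put $b=\sqrt{2\varepsilon}$. By (14), $\sum_i\omega_i\Phi(\rho_{il})\le\varepsilon$. The function $\Phi$ is convex both in $\rho$ and in $\log\rho$, and it is strictly monotone on each side of $1$. Moreover, $\Phi(e^b)\ge\varepsilon$ and $\Phi(e^{-b-\varepsilon})\ge\varepsilon$, because $e^b\ge1+b+b^2/2$ and $e^{-b-b^2/2}\ge1-b$. Jensen's inequality therefore gives

$$\sum_i\omega_i\rho_{il}\le e^b,\qquad \sum_i\omega_i\log\rho_{il}\ge-b-\varepsilon. \tag{17}$$

Next, (13) implies $\xi_{il}\ge\pi_i\log\rho_{il}$. Together with (12), this yields

$$\xi_{il}\ge\omega_i(\delta_l+\Delta_{il}),\qquad \log\rho_{il}\le(1-\omega_i)(\delta_l+\Delta_{il}). \tag{18}$$

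Finally, with $\Theta=\tau_kc(1/m)e^\varepsilon/U_j$, the definitions give

$$\frac{\nu_i}{1-\nu_i}=\Theta\pi_ie^{-\eta_i},\qquad \eta_i=\log\frac{c(1/m)}{c(x_{ij})}+\varepsilon-\Delta_{ik}.$$

By admissibility, the logarithm here lies between $0$ and $\log(1/(mx_{ij}))$. Both numbers lie between $\min_l\xi_{il}$ and $\max_l\xi_{il}$. Hence

$$\min_l\xi_{il}\le\eta_i\le\max_l\xi_{il}+2\varepsilon. \tag{19}$$

Suppose first that $\Theta\le1$. Let $l$ minimize $\delta_l$, and put $\kappa=\varepsilon-\delta_l\ge0$. By (18) and (19), $\eta_i\ge-\omega_i\kappa$. So $1-\nu_i\ge(1-\omega_i)e^{-\omega_i\kappa}$, and thus $\nu_i-\omega_i\le\omega_i(1-\omega_i)\kappa$. With $W=\sum_i\omega_i(1-\omega_i)\le1$, we get $T\le W\kappa$. Also, (17) and (18) give $-b-\varepsilon\le W(2\varepsilon-\kappa)$. Therefore $T\le b+3\varepsilon$.

Suppose instead that $\Theta>1$. Fix $i$, let $l$ maximize $\xi_{il}$, and put $z=\xi_{il}+2\varepsilon\ge0$. By (19), $\nu_i/(1-\nu_i)\ge\pi_ie^{-z}$, so

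$$\omega_i-\nu_i\le\frac{\pi_i(e^z-1)}{(1+\pi_i)(e^z+\pi_i)}\le\omega_i(1-\omega_i)(e^z-1).$$

If $\delta_l<\varepsilon$, then (12) gives $z\le4\varepsilon\le b+3\varepsilon$. If $\delta_l\ge\varepsilon$, then (18) gives $\xi_{hl}\ge0$ for all $h$. By (12), we then have $\log\rho_{il}\ge-\varepsilon$, and $\log\rho_{hl}\ge\xi_{il}-\varepsilon=z-3\varepsilon$ for $h\ne i$. Using (17),

$$(1-\omega_i)(e^z-1)\le\sum_h\omega_h(e^{3\varepsilon}\rho_{hl}-1)\le e^{b+3\varepsilon}-1.$$

In both subcases, $\omega_i-\nu_i\le\omega_i(e^{b+3\varepsilon}-1)$.

Thus $T\le e^{b+3\varepsilon}-1$ for every $\Theta$. This bound is convex in $\sqrt\varepsilon$ and vanishes at zero. At $\sqrt\varepsilon=1/5$ it is below $1/2$, since there $b+3\varepsilon<0.403<\log\frac32$. This proves (16), and hence (b). The last assertion follows because $L(C_0)\ne\emptyset$. □

The order of the error cannot be improved. Take two players and three actions with payoff vectors $(a_{1j},a_{2j})$ equal to

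$$(4e^{-\sigma},\,e^{\zeta\sigma}),\qquad(4,\,1),\qquad e^{-\gamma^2\sigma}(4,\,1),$$

where $\sigma>0$ is small, $\zeta=2-\sqrt\sigma/4$, and $\gamma\in\{\frac12,1\}$. Then $\varepsilon\le3\sigma$. Since $1/M_j=(\sqrt{a_{1j}}+\sqrt{a_{2j}})^2$, action 2 has the smallest index, and $\log(M_1/M_2)=\sigma^{3/2}/12+O(\sigma^2)$.

**Proposition 1.** For all sufficiently small $\sigma$, logit selects action 1 if $\gamma=1$ and action 2 if $\gamma=\frac12$. In particular, the bound in Theorem 3(b) cannot be replaced by $o(\varepsilon^{3/2})$.

**Proof:** For logit, (13) and the first inequality in (14) are equalities. Action 3 is strictly Pareto dominated, so by (14) it is never critical, and $\Omega_3<1$ on $C_0$.

Suppose that $j\in\{1,2\}$ is critical at a point of $C_0$, and let $j'$ be the other of these two actions. Then $\pi_1=\omega_1/\omega_2=1/\pi_2$. Applying (16) with $k=2$ gives $\omega=(\frac23,\frac13)+O(\sqrt\sigma)$. Hence

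$$\sum_i\omega_i\log\frac{a_{i2}}{a_{i1}}=\omega_2\sigma(\pi_1-\zeta)=O(\sigma^{3/2}). \tag{20}$$

By (14),

$$\sum_i\omega_i\Phi(\rho_{ij'})=O(\sigma^{3/2}),\qquad \sum_i\omega_i\Phi(\rho_{i3})=\gamma^2\sigma+O(\sigma^{3/2}).$$

By (12), $\log\rho_{1l}=\xi_{2l}+O(\sigma)$ and $\log\rho_{2l}=\xi_{1l}+O(\sigma)$. Thus $\xi_{ij'}=O(\sigma^{3/4})$ and $\xi_{i3}=O(\sqrt\sigma)$. Equality in (13) gives $\xi_{13}=2\xi_{23}+O(\sigma)$. Expanding $\Phi$ to second order, we find $\xi_{23}^2=\gamma^2\sigma+O(\sigma^{3/2})$.

The positive root would make both $\rho_{i3}$ exceed one, and then $\Omega_3=\sum_i\pi_i\rho_{i3}/(1+\pi_i\rho_{i3})>1$. So $\xi_{23}=-\gamma\sqrt\sigma+O(\sigma)$. Since $1/x_{ij}=\sum_le^{\xi_{il}}$,

$$\pi_1^2=\frac{\pi_1}{\pi_2}=\frac{a_{1j}x_{2j}}{a_{2j}x_{1j}}=4\cdot\frac{3-2\gamma\sqrt\sigma}{3-\gamma\sqrt\sigma}+O(\sigma^{3/4}).$$

It follows that $\pi_1-\zeta=(\frac14-\frac\gamma3)\sqrt\sigma+O(\sigma^{3/4})$.

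By (14) and (20), $j=1$ requires $\pi_1\le\zeta$, and $j=2$ requires $\pi_1\ge\zeta$. Hence only action 1 can be critical on $C_0$ when $\gamma=1$, and only action 2 when $\gamma=\frac12$. Every action used in $L(C_0)$ is critical somewhere on $C_0$, which completes the proof. □

## 4. Discussion

The index $R$ weighs the losses from deviating alone against the gains from deviating together. It requires no common action set, symmetry, or zero payoffs. For unanimity equilibria it decides selection completely, including at the threshold $R=1$. Although $R$ has no closed form in general, checking $r(t)<1$ at a given $t$ is a convex feasibility problem.

For other strict equilibria, we have proved only sufficiency. Among conditions that depend only on the losses $d_{ij}$ and the positive gains $g_i^+$, the condition $R<1$ is the weakest possible. Indeed, raising the negative gains at joint deviations to zero preserves these data and produces a unanimity equilibrium. Criteria that use other payoff information, such as majority dominance (Zhang, 2016), are complementary to ours.

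Theorem 3 answers, for admissible regularizations, a question of Dong and Zhang (2026) that originates in the $2\times2$ analysis of Zhang and Hofbauer (2016). In two-player pure coordination games with any number of actions, the square-root ranking determines the global limit up to an error of order $\varepsilon^{3/2}$. With more players, $M_j$ plays the same role. Part (b) is informative only for $\varepsilon<1/25$, while part (a) applies to all payoffs. Proposition 1 shows why an error term is unavoidable: the logit choice between two fixed outcomes can depend on the payoffs of a third, Pareto-dominated outcome. No ranking of actions by their own payoff vectors can therefore reproduce logit selection. This is related to the sensitivity to dominated strategies studied by Zhang (2016).

Two problems remain open. One is an exact criterion for the logarithmic game when the gains from joint deviations have mixed signs. The other is an exact description of logit selection in pure coordination games, which would have to determine the weights in Theorem 3(a) from the whole payoff array.
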